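# On the Second-Order Term of the Error Exponent for the Common-Message Broadcast Channel with Variable-Length Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least error probability $\mathsf P^*_{\rm e}(R,N)$ for a common message of rate $R$ on a $K$-user discrete memoryless broadcast channel with full feedback, when the expected stopping time of the last decoder is at most $N$. For every channel with positive marginal transition probabilities, and every rate strictly between zero and capacity, we determine $-\ln \mathsf P^*_{\rm e}$ to within $O(\sqrt N)$. Under regularity conditions, which require an essentially unique first-order optimal strategy and exclude certain ties between divergences, we prove that
$$-\ln \mathsf P^*_{\rm e}(R,N)=NE^*(R)-\Delta\sqrt N+o(\sqrt N).$$
The coefficient $\Delta$ is given by a Gaussian dynamic program with at most $K+1$ stages, which we solve for two classes of binary-input channels. It is positive on a nonempty open set of channels and rates. Unlike the reliability function, it depends on the joint law of the outputs.

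## I. Introduction

For a discrete memoryless channel, feedback and a random decoding time lead to an exactly known error exponent. Burnashev [1] proved that it equals $B_1(1-R/C)$, where $C$ is the capacity and $B_1$ is the largest divergence between two rows of the transition matrix. Yamamoto and Itoh [2] attained this exponent by sending the message and then confirming or denying the receiver's tentative decision.

Truong and Tan [3] posed the same problem for the discrete memoryless broadcast channel (DM-BC) with a common message. In the notation of Definition 2 below, and assuming $B_{\max}<\infty$, their main theorem bounds the reliability function by
$$B\Big(1-\frac RC\Big)\le E(R)\le \min_{j}B_j\Big(1-\frac R{C_j}\Big),\qquad R<C. \tag{1}$$
The bounds agree for stochastically degraded channels. Even then, they determine the logarithm of the error probability only up to $o(N)$, which does not reveal the cost of waiting for the slowest decoder. This paper works at the scale $\sqrt N$, where that cost appears.

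### A. Main Contributions

All results assume $B_{\max}<\infty$ and $0<R<C$. The outputs may be arbitrarily dependent.

- We determine $-\ln\mathsf P^*_{\rm e}(R,N)$ up to $O(\sqrt N)$ with no further assumption (Theorem 1). The order of this remainder cannot be improved in general.
- Under the regularity conditions of Definition 5, we find the exact coefficient of $\sqrt N$ (Theorem 2). This is our principal result.
- We evaluate the coefficient for a class of symmetric binary-input channels and for an open class of two-user binary-input channels (Corollaries 1 and 2). It is positive even for two identical binary symmetric channels with independent noises, where (1) is tight.

### B. Related Works

The closest works are [3], whose model we use, and that of Trillingsgaard, Yang, Durisi and Popovski [4]. The latter treats a fixed error probability for a class of two-user channels. Its encoder balances the receivers' information densities through small, announced changes of the input distribution, which gives zero dispersion for variable-length codes. We borrow this steering idea. With stop feedback and a fixed error probability, the same authors found a square-root penalty under technical conditions [5]. Square-root terms involving Gaussian maxima also occur in sequential multihypothesis testing [6]. For a single receiver, see Yavas [7] for recent second-order results.

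The letter-by-letter confirmation divergence used below appears in Nakiboğlu and Gallager [8]. Confirming a decision by continuing to send a codeword is due to Kudryashov, and was developed for unequal error protection in [9]. Heidari, Anastasopoulos and Pradhan [10] combine communication and confirmation in one phase on the multiple-access channel. Our converse splits time at a posterior threshold, as do Berlin *et al.* [11], and follows posterior log-odds, as in [1], [12].

### C. Paper Organization

Section II gives the model and the two optimization problems in our formulas. Section III states the results and derives the corollaries. Sections IV and V contain the achievability and converse proofs. Two lemmas about the optimization problems are proved in the appendices.

## II. Problem Setting

### A. Notational Conventions

Logarithms are natural and $[K]=\{1,\dots,K\}$. For a vector $z$, $\|z\|$ is the $\ell_1$ norm and $z^-=\max\{-z,0\}$. Vector inequalities, rounding, and addition of a scalar act coordinatewise. For $v\in\mathbb R^{\mathcal X}$ we put $\langle v\rangle=\sum_xv(x)$.

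The letter $c$ denotes positive constants that depend only on the channel, the rate and the nominal schedule defined below. Constants in $O(\cdot)$ may depend on any fixed parameter. A probability is *negligible* if it is $O(N^{-A})$ for every $A$. We use Hoeffding's inequality, Doob's $L^2$ inequality, and Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $A$ with probability at most $1/A$.

### B. Basic Definitions

The DM-BC $P_{Y_1\cdots Y_K|X}$ has finite alphabets. Write $\mathbf Y=(Y_1,\dots,Y_K)$, $V_j=P_{Y_j|X}$ and $V_{j,x}=V_j(\cdot|x)$.

**Definition 1** ([3]). An $(M,N)$-code has a message $W$ uniform on $\{1,\dots,M\}$ and inputs $X_s$ that are functions of $(W,\mathbf Y^{s-1})$. Receiver $j$ stops at a stopping time $\tau_j$ of its own outputs and forms an estimate from $Y_j^{\tau_j}$. The time $\tau=\max_j\tau_j$ satisfies $\mathbb E\tau\le N$. An error occurs if some estimate differs from $W$. We let $\mathsf P^*_{\rm e}(R,N)$ be the infimum of the error probability over $(M,N)$-codes with $M\ge e^{NR}$.

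**Definition 2.** A *load* is a vector $u\in\mathbb R_+^{\mathcal X}$. Let $I_j(u)$ be $\langle u\rangle$ times $I(X;Y_j)$ under the input law $u/\langle u\rangle$, with $I_j(0)=0$. Put
$$d_j(x)=\max_{x'}D(V_{j,x}\|V_{j,x'}),\qquad d_j(u)=\sum_xu(x)d_j(x).$$
Fix a maximizer $\bar x_j(x)$, called the *denial letter*, and set
$$\ell_j(x,y)=\ln\frac{V_j(y|x)}{V_j(y|\bar x_j(x))}.$$
With $p$ ranging over input distributions, define
$$C_j=\max_pI_j(p),\quad C=\max_p\min_jI_j(p),\quad B_j=\max_xd_j(x),\quad B_{\max}=\max_jB_j,$$
and $B=\max_{x,x'}\min_jD(V_{j,x}\|V_{j,x'})$. Let $p^\circ$ attain $C$.

Throughout, $0<R<C$ and $V_j(y|x)>0$ for all $j,x,y$. Once unused outputs are deleted, the latter condition is equivalent to $B_{\max}<\infty$.

If $Q_u$ is the law of $Y_j$ induced by $u/\langle u\rangle$, then for every positive distribution $Q$,
$$I_j(u)=\sum_xu(x)D(V_{j,x}\|Q)-\langle u\rangle D(Q_u\|Q). \tag{2}$$
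Thus $I_j$ is concave, homogeneous, superadditive and nondecreasing. Convexity of divergence gives $d_j(u)\ge I_j(u)$.

**Definition 3.** A *schedule* for a nonempty set $J\subseteq[K]$ is a list $\sigma=(S_k,u_k)_k$ of *phases*. The $S_k$ are strictly increasing subsets of $J$, and the $u_k$ are nonzero loads. Receiver $j$ *confirms* in phase $k$ if $j\in S_k$, and it *switches* when it begins to confirm. The length of $\sigma$ is $|\sigma|=\sum_k\langle u_k\rangle$. Its *gain* $g(\sigma)$ has a message coordinate and a confirmation coordinate for each $j\in J$:
$$g_{j,\rm m}=\sum_{k:\,j\notin S_k}I_j(u_k),\qquad g_{j,\rm c}=\sum_{k:\,j\in S_k}d_j(u_k).$$
With $\mathbf 1_{\rm m},\mathbf 1_{\rm c}$ the indicator vectors of the two kinds of coordinates, let
$$T_J(a,b)=\min\{|\sigma|:g(\sigma)\ge a\mathbf 1_{\rm m}+b\mathbf 1_{\rm c}\},\qquad \Pi(z)=\|z^-\|/C .$$

Every schedule can be represented by a maximal chain of subsets and $|J|+1$ loads, some of them zero. So the minimum is attained, and it is the least value of finitely many convex programs. The function $T_J$ is homogeneous.

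**Lemma 1.** For $a,b,\delta\ge0$ and every schedule $\sigma$ for $J$,
$$|\sigma|+\Pi\big(g(\sigma)-a\mathbf 1_{\rm m}-b\mathbf 1_{\rm c}\big)\ge T_J(a,b), \tag{3}$$
$$T_J(a,b+\delta)\ge T_J(a,b)+\delta/B_{\max}. \tag{4}$$

The proof is in Appendix A. By (3), $T_J$ is Lipschitz. Since $T_{[K]}(R,0)\le R/C<1$, the equation
$$T_{[K]}\big(R,E^*(R)\big)=1 \tag{5}$$
has a unique solution $E^*(R)>0$. Lemma 1 and continuity of the gains show that it is continuous in the rate and the channel. From now on $E=E^*(R)$.

**Definition 4.** A *nominal schedule* consists of the following.

1. A nonempty set $J\subseteq[K]$ with $T_J(R,E)=1$, and a schedule $(S_k,u_k)_{k=0}^r$ attaining this minimum. We call such schedules *optimal*. Necessarily $S_0=\emptyset$ and $S_r=J$.
2. A decomposition of $u_r$ into an ordered finite sum of nonzero loads. These summands and $u_0,\dots,u_{r-1}$ are the *segments*. Place the segments in order on $[0,1]$, and let $p(t)$ be the normalized load in use at time $t$.
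3. For each $i\notin J$, a time $t_i$ after which $i$ is said to confirm, such that
$$\int_0^{t_i}I_i(p(t))\,dt>R,\qquad \int_{t_i}^1d_i(p(t))\,dt>E. \tag{6}$$

A nominal schedule always exists, with $J=[K]$. A smaller $J$ lets us set aside receivers that have capacity to spare.

Fix a nominal schedule. Let $p_k=u_k/\langle u_k\rangle$, and let $Q_{k,j}$ be the law of $Y_j$ under $p_k$. The *score* $\phi_k(x,\mathbf y)$ of phase $k$ is the vector with coordinates
$$\phi_{k;j,\rm m}=\mathbf 1\{j\notin S_k\}\ln\frac{V_j(y_j|x)}{Q_{k,j}(y_j)},\qquad \phi_{k;j,\rm c}=\mathbf 1\{j\in S_k\}\,\ell_j(x,y_j),\qquad j\in J.$$
Let $m_k(x)\ge0$ and $\Sigma_k(x)$ be its mean and covariance given $X=x$. Extend both linearly, so that $m_k(v)=\sum_xv(x)m_k(x)$, and likewise for $\Sigma_k$. The nominal gain is $\sum_km_k(u_k)$.

**Definition 5.** The nominal schedule is *regular* if the following hold.

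- **(R1)** Every optimal schedule for $J$ has the form $(S_k,u'_k)_{k=0}^r$ with $\langle u_k'\rangle=\langle u_k\rangle$ and $\Sigma_k(u_k')=\Sigma_k(u_k)$. This holds, in particular, if the optimal schedule is unique.
- **(R2)** For each $j\in J$ and each $x$, all maximizers $x'$ in $d_j(x)$ have the same row $V_{j,x'}$.
- **(R3)** Suppose $j\in J$ and $i\ne j$ both confirm during part of a segment with normalized load $p$. Then either $d_i(p)\neq d_j(p)$, or $p$ is a point mass at some $x$ with $\bar x_i(x)=\bar x_j(x)$.

**Definition 6.** A *move* at stage $k$ is a pair $\mathsf a=(v,\sigma)$. Here $v\in\mathbb R^{\mathcal X}$ satisfies $v(x)\ge0$ whenever $u_k(x)=0$. The schedule $\sigma$ may be empty, its sets lie strictly between $S_k$ and $S_{k+1}$, and it is empty if $k=r$. Put
$$\mathrm{cost}(\mathsf a)=\langle v\rangle+|\sigma|,\qquad \mathrm{gain}(\mathsf a)=m_k(v)+g(\sigma).$$
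Let $Z_k\sim\mathcal N(0,\Sigma_k(u_k))$ be independent. Starting from $F_{r+1}=\Pi$, define
$$G_k(z)=\inf_{\mathsf a}\big\{\mathrm{cost}(\mathsf a)+F_{k+1}(z+\mathrm{gain}(\mathsf a))\big\},\qquad F_k(z)=\mathbb E\,G_k(z+Z_k), \tag{7}$$
where the infimum is over moves at stage $k$. Finally, let $f(\beta)=F_0(\beta\mathbf 1_{\rm c})$.

Thus $f(\beta)$ is the infimum of the expected *total cost*
$$\mathcal C=\sum_k\mathrm{cost}(\mathsf a_k)+\Pi(z_{r+1}),\qquad z_0=\beta\mathbf 1_{\rm c},\quad z_{k+1}=z_k+Z_k+\mathrm{gain}(\mathsf a_k), \tag{8}$$
when $\mathsf a_k$ is chosen after seeing $Z_0,\dots,Z_k$. A move describes a correction of order $\sqrt N$ at the end of a phase. Its second part lets receivers with the same nominal switching time switch one after another.

**Lemma 2.** Under (R1), every $F_k$ and $G_k$ is finite and $(1/C)$-Lipschitz. The function $f$ is strictly decreasing and has exactly one zero.

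The proof is in Appendix B.

## III. Main Results

**Theorem 1.** For every DM-BC with $B_{\max}<\infty$ and every $0<R<C$,
$$-\ln\mathsf P^*_{\rm e}(R,N)=NE^*(R)+O(\sqrt N).$$

**Theorem 2.** Suppose also that there is a regular nominal schedule, and let $\Delta$ be the zero of $f$. Then
$$-\ln\mathsf P^*_{\rm e}(R,N)=NE^*(R)-\Delta\sqrt N+o(\sqrt N). \tag{9}$$

Call a binary-input DM-BC *symmetric* if there are involutions $\iota_j$ of the output alphabets with $P_{\mathbf Y|X}(\mathbf y|1)=P_{\mathbf Y|X}(\iota_1y_1,\dots,\iota_Ky_K|0)$.

**Corollary 1.** Let the DM-BC be symmetric, and suppose that the $B_j$ are pairwise distinct or that all the $V_j$ are equal. Then $E^*(R)=\min_jB_j(1-R/C_j)$. Let $J$ be the set of minimizers. For $\mathbf Y\sim P_{\mathbf Y|X}(\cdot|0)$ and $j\in J$, put
$$\psi_j(t)=\begin{cases}\dfrac1{C_j}\ln\dfrac{2V_j(Y_j|0)}{V_j(Y_j|0)+V_j(Y_j|1)},&t<R/C_j,\\[3mm] \dfrac1{B_j}\ln\dfrac{V_j(Y_j|0)}{V_j(Y_j|1)},&t\ge R/C_j,\end{cases}$$
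and let $\xi\sim\mathcal N\big(0,\int_0^1\mathrm{Cov}(\psi(t))\,dt\big)$. Then (9) holds, and $\Delta$ is the solution of
$$\mathbb E\max_{j\in J}\big(\xi_j-\Delta/B_j\big)=0.$$
In particular, for two binary symmetric channels (BSCs) with crossover probability $q\in(0,\frac12)$, whose noise bits are independent of the input and have correlation $\rho$,
$$\Delta=\ln\frac{1-q}{q}\;\sqrt{\frac{q(1-q)(1-\rho)}{\pi}\left[\frac{B^2R}{C^3}+4\Big(1-\frac RC\Big)\right]}. \tag{10}$$

**Corollary 2.** Let $K=2$ and $\mathcal X=\{0,1\}$. Suppose that $d_1(0)>d_1(1)$, $d_2(0)\ge d_2(1)$ and
$$B_1(1-R/C_2)<E^*(R)<\min_jB_j(1-R/C_j). \tag{11}$$
Then the optimal schedule is unique and has the sets $\emptyset,\{1\},\{1,2\}$. The equations
$$\alpha\,d_1(x)/B_1+\lambda\, D(V_{2,x}\|Q_{1,2})=1,\qquad x=0,1,$$
have a unique solution $(\alpha,\lambda)$, and $0<\alpha<1$. Expansion (9) holds with
$$\Delta=\frac{\varsigma\,\varphi(\Phi^{-1}(\alpha))}{\alpha/B_1+(1-\alpha)/B_2},\qquad \varsigma^2=\langle u_2\rangle\,\mathrm{Var}\Big(\frac{\ell_1(0,Y_1)}{B_1}-\frac{\ell_2(0,Y_2)}{B_2}\,\Big|\,X=0\Big),$$
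where $\varphi$ and $\Phi$ are the standard normal density and distribution function. These hypotheses hold, with $\Delta>0$, on a nonempty open set of channels and rates.

*Proof of Corollary 1.* Receiver $j$ needs time at least $R/C_j$ before it switches and $E/B_j$ afterwards. Uniform loads meet these bounds for all receivers at once. This gives $E^*(R)$ and $T_J(R,E)=1$.

Take uniform loads as the nominal schedule, with $t_i$ slightly above $R/C_i$ for $i\notin J$. In every optimal schedule each $j\in J$ switches at $R/C_j$, and symmetry gives $\Sigma_k(0)=\Sigma_k(1)$. Hence (R1) holds. Condition (R2) holds for any binary input. Condition (R3) is immediate if the $B_j$ are distinct. If the marginals are equal, then $r=1$, and (R3) follows on splitting $u_1$ into its two letters.

The vector $\xi_j=-\sum_k(Z_{k;j,\rm m}/C_j+Z_{k;j,\rm c}/B_j)$ has the stated law. Every move satisfies $\mathrm{cost}\ge \mathrm{gain}_{j,\rm m}/C_j+\mathrm{gain}_{j,\rm c}/B_j$, with equality if its loads are uniform. Writing $z=z_{r+1}$, we obtain
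$$\sum_k\mathrm{cost}(\mathsf a_k)\ge \xi_j-\beta/B_j+z_{j,\rm m}/C_j+z_{j,\rm c}/B_j,\qquad j\in J.$$
Since $C\le C_j\le B_j$, it follows that $\mathcal C\ge\max_j(\xi_j-\beta/B_j)$. Equality is attained by using uniform inputs, switching each receiver when its message coordinate is zero, and finishing with $\min_jz_{j,\rm c}=0$. So $f(\beta)=\mathbb E\max_j(\xi_j-\beta/B_j)$.

For (10), note that the maximum of two standard normal variables with correlation $\rho$ has mean $\sqrt{(1-\rho)/\pi}$. ∎

*Proof of Corollary 2.* In an optimal schedule, receiver 1 switches by time $1-E/B_1$. Receiver 2 cannot collect $R$ before time $R/C_2$, which is later by (11). So the sets are as stated, $I_1(u_0)>0$ and $I_2(u_1)>0$. In particular, $p_0$ and $p_1$ have full support.

With these sets fixed, minimizing the length is a convex program satisfying Slater's condition. Let $\boldsymbol\lambda=(\lambda_1,\lambda_2,\nu_1,\nu_2)\ge0$ be multipliers for the two message and two confirmation constraints. Then $(\lambda_1+\lambda_2)R+(\nu_1+\nu_2)E=1$. Each of the functions
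$$\lambda_1I_1+\lambda_2I_2,\qquad \nu_1d_1+\lambda_2I_2,\qquad \nu_1d_1+\nu_2d_2$$
has maximum $1$ over input distributions. For every optimal schedule, these maxima are attained at $p_0,p_1,p_2$ respectively. In particular, $\nu_1B_1+\nu_2B_2=1$.

If $\lambda_1=0$ or $\nu_1=0$, then $\lambda_2C_2=1$. This forces both to vanish and gives $R/C_2+E/B_2=1$. If $\lambda_2=0$, then $\lambda_1C_1=\nu_1B_1=1$ and $R/C_1+E/B_1=1$. Both conclusions contradict (11).

The first two functions are therefore strictly concave, so they determine $p_0$ and $p_1$. The third forces $p_2$ to be the point mass at $0$. As $p_1$ is not that point mass, $\alpha:=\nu_1B_1<1$ and $\nu_2>0$. All four constraints are tight, and they determine the phase lengths. The schedule is thus unique, and (R2) and (R3) are immediate.

Stationarity gives $\boldsymbol\lambda\cdot m_k(x)=1$ for $k=0,1$ and both $x$. For $k=1$ these are the stated equations. Since $d_1(0)\ne d_1(1)$, they also show that $m_1(0)$ and $m_1(1)$ are linearly independent. The first two moves can therefore bring the coordinates $(1,\rm m)$, $(2,\rm m)$, $(1,\rm c)$ of $z_2$ to any prescribed values. Their combined cost is always $\boldsymbol\lambda\cdot(z_2-z_0-Z_0-Z_1)$. As $\lambda_j\le1/C$, it is optimal to make both message coordinates zero.

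At the last stage the letter $0$ dominates, and the least cost is $\max_j\{-(z_{2;j,\rm c}+Z_{2;j,\rm c})/B_j\}$. Put $y=z_{2;1,\rm c}/B_1-z_{2;2,\rm c}/B_2$. With $\zeta$ standard normal,
$$f(\beta)=-\beta(\nu_1+\nu_2)+\min_y\big\{\alpha y+\mathbb E(\varsigma\zeta-y)^+\big\}=-\beta(\nu_1+\nu_2)+\varsigma\,\varphi(\Phi^{-1}(\alpha)).$$

For the final assertion, let $V_1$ be a BSC, and let $V_2$ be a much less noisy BSC followed by erasures, chosen so that $C_2<C_1$ and $B_2>B_1$. Take conditionally independent outputs. At the rate where the two lines $B_j(1-R/C_j)$ cross, the left inequality of (11) holds by Corollary 1.

Perturb both marginals slightly so that $d_j(0)>d_j(1)$, and move $R$ to the new crossing. The left inequality persists by continuity. The right inequality is now strict, because equality would require a middle phase that both achieves $C_2$ and uses only the letter $0$. Also $\varsigma>0$. All these strict inequalities survive small changes of the channel and the rate. ∎

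Some comments follow.

- By continuity of $E^*$, the reliability function of [3] equals $E^*(R)$ on $(0,C)$. Under (11), the upper bound in (1) is not attained.
- The leading term depends only on the marginals. Formula (10) shows that $\Delta$ depends on the joint law. For $q=0.11$, $R=C/2$ and $\rho=0$, we have $E^*\approx0.815$ and $\Delta\approx1.33$. For $\rho=1$, we have $\Delta=0$.
- Without regularity, we prove only the remainder $O(\sqrt N)$ and do not identify its coefficient. We make no claim for $R=0$ or for $B_{\max}=\infty$.

## IV. Achievability Proof of Theorems 1 and 2

Fix a nominal schedule, not necessarily regular, and a number $\beta$. Put
$$M=\lceil e^{NR}\rceil,\qquad b=NE-\beta\sqrt N,\qquad \gamma=N^{2/5}.$$
Let $\chi=0$ if (R3) holds and $\chi=1$ otherwise. Set $\chi_j=\chi$ for $j\in J$ and $\chi_j=1$ for $j\notin J$. We construct a frame of $\lceil2N\rceil$ slots for $2M$ messages, and later repeat it.

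*Frame.* There are $r+1$ stages, followed by idle slots. Stage $k$ has three parts.

1. For each segment $u$ of phase $k$, there is a *long block* of length $\lfloor(N-N^{3/4})\langle u\rangle\rfloor$ with input distribution $u/\langle u\rangle$.
2. A *header* names a schedule, possibly empty, with integer loads and length at most $2N^{3/4}$. Its sets contain $S_k$ and, if $k<r$, are strictly contained in $S_{k+1}$.
3. For each phase $(S,u)$ in the header, there is a *short block* of length $\langle u\rangle$ with input distribution $u/\langle u\rangle$.

A receiver $j\in J$ confirms in the long blocks of stage $k$ if $j\in S_k$, and in a short block if $j\in S$. A receiver $i\notin J$ confirms in all block slots after the position in a long block that corresponds to $t_i$.

A header has $O(\ln N)$ bits. For each receiver, each bit is repeated $\lceil\ln^2N\rceil$ times using two letters which that receiver can distinguish. Headers thus have a fixed length $O(\ln^3N)$ and negligible error probability. An invalid string is read as the empty schedule.

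Each message has a word for every long block, and for every short block of every possible header. All symbols are drawn independently from the input distributions of their blocks.

*Decoders.* Each receiver parses the frame according to the headers it has decoded. Just before its first confirmation slot, receiver $j$ chooses a tentative message $\hat W_j$. This maximizes the accumulated information density $\sum_s\ln[V_j(Y_{j,s}|x_s(w))/Q_s(Y_{j,s})]$, where $x_s(w)$ is the symbol of message $w$ and $Q_s$ is the output law induced by the block's input distribution.

In a confirmation slot $s$ of a block with distribution $p$, it computes
$$\hat x_{j,s}=x_s(\hat W_j),\qquad L_{j,s}=\ell_j(\hat x_{j,s},Y_{j,s}),\qquad \mu_{j,s}=d_j(p).$$
It *aborts* the frame as soon as some interval $\mathcal I$ of confirmation slots within one block violates
$$\Big|\sum_{s\in\mathcal I}(L_{j,s}-\mu_{j,s})\Big|\le\sqrt{|\mathcal I|}\,\ln N. \tag{12}$$
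Its *level* at slot $s$ is $h_{j,s}=1+\lfloor H_{j,s}/\sqrt N\rfloor$. Here $H_{j,s}$ is the largest left side of (12) over intervals that lie in a long block and precede $s$, or zero if there are none. Let $h_j$ be the final level.

At the end of stage $r$, receiver $j$ *accepts* $\hat W_j$ if it has not aborted and
$$\sum_sL_{j,s}\ge b+\gamma/2+\chi_jc_1h_j^2\sqrt N. \tag{13}$$
The constant $c_1$ is supplied by Lemma 3.

*Encoder.* Feedback lets the encoder reproduce every decoder's computations. While all decoded headers and tentative messages are correct, it sends the words of $W$ and the headers specified in the proof of Lemma 4.

Otherwise, let $\mathcal A_s$ be the set of receivers that hold a wrong tentative message, have not aborted before slot $s$, and regard $s$ as a confirmation slot. If $\mathcal A_s$ is empty, the encoder sends a fixed letter. If not, it chooses the *target* $i_s\in\mathcal A_s$ with the largest $\mu_{i,s}$. Ties go first to the smallest level and then to the smallest index. It sends $\bar x_{i_s}(\hat x_{i_s,s})$.

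**Lemma 3.** There is a constant $c_1$, depending only on the channel and the nominal schedule, with the following property for large $N$. For every codebook, message and $j$, the probability that receiver $j$ accepts a wrong message in a frame is at most $e^{-b-\gamma/4}$.

*Proof.* Consider the slots with $j\in\mathcal A_s$. Put $i'_s=j$ if $j$ and $i_s$ are in the same long block, its distribution is a point mass at $x$, and $\bar x_j(x)=\bar x_{i_s}(x)$. Otherwise put $i_s'=i_s$. In either case $i_s'$ is predictable and $X_s=\bar x_{i'_s}(\hat x_{i'_s,s})$. Hence $\exp L_{i'_s,s}$ has conditional mean one, and
$$\mathbb E\exp\sum_{s:\,j\in\mathcal A_s}L_{i'_s,s}=1. \tag{14}$$

Suppose that $j$ accepts a wrong message. Then $j\in\mathcal A_s$ in all its confirmation slots. We bound the *loss* $\sum_s(L_{j,s}-L_{i'_s,s})$.

Split these slots into *epochs*: maximal intervals on which $\mathcal A_s$ and the current blocks of its members are constant. There are at most $c$ epochs, since each receiver has boundedly many blocks and aborts at most once. Split each epoch into *runs* with a constant target. Within an epoch, the target changes only when its own level rises. So an epoch has at most $1+K\bar h$ runs, where $\bar h$ is the largest level of a receiver while it is targeted in that epoch. By (12), $\bar h\le1+\ln N$.

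A run with $i'_s=j$ has no loss. On a run $\mathcal I$ with $i_s'=i\ne j$, apply (12) to $j$ on $\mathcal I$, and to $i$ on $\mathcal I$ without its last slot. The loss is at most
$$2\sqrt{|\mathcal I|}\,\ln N-|\mathcal I|(\mu_i-\mu_j)+c,\qquad\text{where }\mu_i\ge\mu_j. \tag{15}$$
Epochs of length at most $2(r+1)N^{3/4}$ therefore lose $O(N^{3/8}\ln^2N)$ in total.

The positions assigned to a long block by two receivers differ by at most $2rN^{3/4}$. In any longer epoch, all members of $\mathcal A_s$ are therefore in the same long block. There are two cases.

- If $\mu_j$ is not maximal in $\mathcal A_s$, then $\mu_i-\mu_j$ is at least a positive constant, as there are finitely many segments. Each run loses $O(\ln^2N)$ by (15), so the epoch loses $O(\ln^3N)$.
- If $\mu_j$ is maximal and $\chi_j=0$, then (R3) gives $i'_s=j$ throughout. If $\mu_j$ is maximal and $\chi_j=1$, the tie rule gives $\bar h\le h_j$. There are then at most $1+Kh_j$ runs. Each loses at most $2h_j\sqrt N+c$, by the definition of the levels.

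For a suitable $c_1$, the whole loss is at most $\chi_jc_1h_j^2\sqrt N+O(N^{3/8}\ln^2N)$. By (13), the sum in (14) is then at least $b+\gamma/4$. Markov's inequality finishes the proof. ∎

A *plan* is a rule, independent of $N$, that selects each move $\mathsf a_k=(v_k,\sigma_k)$ from a finite set as a function of the noise vectors of stages $0,\dots,k$.

**Lemma 4.** There are independent random vectors $\hat Z_0,\dots,\hat Z_r$, with bounded second moments and with $\hat Z_k\to Z_k$ in law as $N\to\infty$, such that the following holds. For every $\beta$ and every plan, and for large $N$, there is a code with $M$ messages, error probability at most $e^{-b}$, and
$$\mathbb E\tau\le N+\sqrt N\big(\mathbb E\hat{\mathcal C}+\chi c+o(1)\big). \tag{16}$$
Here $\hat{\mathcal C}$ is the total cost (8) with $\hat Z_k$ in place of $Z_k$.

*Proof.* In the *ideal frame*, every decoded header and tentative message is replaced by its correct value. Call this frame *successful* if no replacement changes anything and all receivers accept. On success, the real frame coincides with it.

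In the ideal frame, let $\hat u_k$ count the input letters in the long blocks of stage $k$. Summing over those blocks, put
$$\hat Z_k=N^{-1/2}\sum_s\big(\phi_k(X_s,\mathbf Y_s)-m_k(X_s)\big).$$
Under the random codebook the summands are independent, bounded and centered. The stated properties of $\hat Z_k$ follow from the central limit theorem.

The encoder applies the plan to these vectors and computes $z_{k+1}$ by (8). Define the shortfalls
$$\kappa_k=\sum_{j\in S_{k+1}\setminus S_k}z^-_{k+1;j,\rm m}\quad(k<r),\qquad \kappa_r=\sum_{j\in J}\big(z^-_{r+1;j,\rm c}+\chi c_1h_j^2\big).$$
Each $\kappa_k$ is known before header $k$. A message coordinate does not change after its receiver switches, so
$$\sum_k\kappa_k/C=\Pi(z_{r+1})+\frac{\chi c_1}{C}\sum_{j\in J}h_j^2. \tag{17}$$
Header $k$ names the phase $(S_k,\tilde u_k)$, where
$$\tilde u_k=\Big\lceil Nu_k-\hat u_k+\sqrt Nv_k+(\sqrt N\kappa_k+\gamma)\,p^\circ/C\Big\rceil .$$
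This is followed by the phases of $\sigma_k$, with loads multiplied by $\sqrt N$ and rounded up. If the resulting list is inadmissible, the header names the empty schedule.

By Hoeffding's inequality, outside a negligible event nobody aborts, $\|\hat Z_k\|\le\ln N$, and $\|\hat u_k-(N-N^{3/4})u_k\|\le\sqrt N\ln N$. Then $\kappa_k=O(\ln^2N)$ and
$$\tilde u_k=N^{3/4}u_k+O(\sqrt N\ln^2N).$$
Where $u_k(x)=0$, we have $\hat u_k(x)=0$ and $v_k(x)\ge0$. Hence $\tilde u_k\ge0$, and the header is admissible. By (2), for $j\in J\setminus S_k$,
$$I_j(\tilde u_k)\ge m_k(\tilde u_k)_{j,\rm m}-O(N^{1/4}\ln^4N).$$

Outside another negligible event, the true message's information densities and the sums of $L_{j,s}$ in each short block are within $N^{3/8}\ln N$ of their conditional means. Collect these two statistics, for $j\in J$, in one vector. During stage $k$ it increases by at least
$$Nm_k(u_k)+\sqrt N\big(\hat Z_k+\mathrm{gain}(\mathsf a_k)\big)+(\sqrt N\kappa_k+\gamma)\frac{m_k(p^\circ)}C-O(N^{3/8}\ln N).$$
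The vector $m_k(p^\circ)/C$ is nonnegative. It is at least one in the coordinates $(j,\rm m)$ with $j\notin S_k$ and $(j,\rm c)$ with $j\in S_k$. Summing over $k$ shows that every $j\in J$ satisfies (13) and gives the true message density at least $NR+\gamma/2$. Outside a negligible event the same holds for $j\notin J$, since (6) leaves a margin linear in $N$.

The words of a wrong message are independent of the ideal frame's inputs, outputs and headers. The exponential of its information density therefore has mean one. At a given receiver, some wrong message reaches $NR+\gamma/2$ with probability at most $2Me^{-NR-\gamma/2}$. So the ideal frame fails with negligible probability.

Let $\Lambda\le2N$ be the time at which its last stage ends. When the headers are admissible, stage $k$ lasts
$$N\langle u_k\rangle+\sqrt N\big(\mathrm{cost}(\mathsf a_k)+\kappa_k/C\big)+O(\gamma)$$
slots. Doob's inequality gives $\mathbb Eh_j^2\le c$. By (17), $\mathbb E\Lambda$ obeys the bound in (16).

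For a fixed codebook, let $q_w$ be the failure probability for message $w$. Choose a codebook for which the message average of $\mathbb E_w\Lambda+N^2q_w$ obeys the same bound. Keep the $M$ messages for which this quantity is smallest. Their average is no larger, and each has $q_w=O(1/N)$.

Now repeat the frame indefinitely, with the encoder simulating all $K$ decoders afresh each time. A receiver stops at its first acceptance. Given $W=w$, the frames are independent and identically distributed, and everyone has stopped after the first success. Thus, for large $N$,
$$\mathbb E_w\tau\le\mathbb E_w\Lambda+4\lceil2N\rceil q_w\le\mathbb E_w\Lambda+N^2q_w.$$
By Lemma 3, which also covers acceptance of a discarded message, the error probability is at most $Ke^{-b-\gamma/4}/(1-q_w)\le e^{-b}$. ∎

*Achievability in Theorem 1.* Use zero moves except for $v_r=-Ap_r$, and take $\beta=AB_{\max}$. Then $\hat{\mathcal C}\le-A+\sum_k\|\hat Z_k\|/C$. For a sufficiently large constant $A$, (16) gives $\mathbb E\tau\le N$. ∎

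*Achievability in Theorem 2.* Fix $\beta>\Delta$, so that $f(\beta)<0$, and let $\delta>0$. Choose a quantizer $z\mapsto[z]$ with finite range that is almost surely continuous at each $Z_k$ and has $\mathbb E\|Z_k-[Z_k]\|\le\delta$.

The plan keeps a state $\tilde z_k$, obtained from (8) with noise $[\hat Z_k]$. At stage $k$ it picks a move within $\delta$ of the infimum defining $G_k(\tilde z_k+[\hat Z_k])$. Only finitely many states and moves occur. Telescoping and the Lipschitz bound on $\Pi$ give
$$\hat{\mathcal C}\le f(\beta)+\sum_k\Big(G_k(\tilde z_k+[\hat Z_k])-F_k(\tilde z_k)+\delta+\frac{\|\hat Z_k-[\hat Z_k]\|}{C}\Big).$$
Since $\hat Z_k$ is independent of $\tilde z_k$, convergence in law and uniform integrability yield
$$\limsup_N\mathbb E\hat{\mathcal C}\le f(\beta)+(r+1)(1+2/C)\delta.$$
This is negative for small $\delta$. As $\chi=0$, Lemma 4 gives $\mathsf P^*_{\rm e}(R,N)\le e^{-NE+\beta\sqrt N}$ for large $N$. ∎

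Retransmission is taken from [2], implicit confirmation from [9], and announced steering from [4]. The additional ingredient is Lemma 3. One input must deny several wrong receivers, which may disagree about both the message and the frame structure. Under (R3), the priority rule does so at a loss of $o(\sqrt N)$ for the receivers in $J$.

## V. Converse Proof of Theorems 1 and 2

Fix $\beta$ and put $b=NE-\beta\sqrt N$. Suppose that, along some sequence $N\to\infty$, there are $(M,N)$-codes with $M\ge e^{NR}$ and error probability at most $e^{-b}$.

Let $\mathcal F_t=\sigma(W,\mathbf Y^t)$, and let $\mathcal Q_j$ be the convex hull of the rows of $V_j$. Let $\pi_{j,t}$ be the posterior probability of the true message given $Y_j^t$, and put $O_{j,t}=(1-\pi_{j,t})/\pi_{j,t}$. Define the $(\mathcal F_t)$-stopping time
$$\theta_j=\min\big\{\tau,\ \inf\{t:\pi_{j,t}\ge\tfrac12\}\big\}.$$
On $\{W=w\}$, let $\hat V_{j,s}$ be the law of $Y_{j,s}$ given $Y_j^{s-1}$ and $W=w$. Let $\tilde V_{j,s}$ be its law given $Y_j^{s-1}$ and $W\ne w$. Both are predictable and lie in $\mathcal Q_j$, and
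$$O_{j,s}/O_{j,s-1}=\tilde V_{j,s}(Y_{j,s})/\hat V_{j,s}(Y_{j,s}). \tag{18}$$

**Lemma 5.** There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)=O(1/N)$ on which the following hold for all $j$. For every sequence $(Q_s)$ in $\mathcal Q_j$ with at most $K+1$ constant pieces,
$$\sum_{s\le\theta_j}\ln\frac{V_j(Y_{j,s}|X_s)}{Q_s(Y_{j,s})}\ge NR-c\ln N. \tag{19}$$
Moreover,
$$\sum_{\theta_j<s\le\tau}\ln\frac{V_j(Y_{j,s}|X_s)}{\tilde V_{j,s}(Y_{j,s})}\ge b-c\ln N. \tag{20}$$
Under (R2), we also have
$$\sum_{\theta_j<s\le\tau}\ell_j(X_s,Y_{j,s})\ge b-c\ln N,\qquad j\in J. \tag{21}$$

*Proof.* Each step discards an event of probability $O(1/N)$. First, Markov's inequality lets us assume $\tau\le N^2$.

If $(P_w)$ is receiver $j$'s posterior at time $\tau_j$, then
$$\mathbb E(1-\pi_{j,\tau_j})=\mathbb E\Big(1-\sum_wP_w^2\Big)\le2\,\mathbb E\big(1-\max_wP_w\big)\le2e^{-b}.$$
So we may assume $O_{j,\tau_j}\le2Ne^{-b}$. By (18), $O_{j,t}$ is a martingale for $\sigma(W,Y_j^t)$. Ville's inequality, applied from time $\tau_j$, lets us assume $O_{j,t}\le2N^2e^{-b}$ for all $t\ge\tau_j$, including $t=\tau$. In particular, $\pi_{j,\theta_j}\ge\frac12$. Also $O_{j,\theta_j-1}>1$, so (18) gives $O_{j,\theta_j}\ge\min_{x,y}V_j(y|x)$.

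Products of the ratios $\hat V_{j,s}(Y_{j,s})/V_j(Y_{j,s}|X_s)$, started at $0$ or at $\theta_j$, are $(\mathcal F_t)$-martingales. We may assume that both stay below $N$. Summing the logarithm of (18) over $(\theta_j,\tau]$ now gives (20).

For a deterministic sequence $(Q_s)$, the ratio $\prod_{s\le t}Q_s(Y_{j,s})/P_{Y_j^t}(Y_j^t)$ is a mean-one martingale for $\sigma(Y_j^t)$. Take a net of $\mathcal Q_j$, of polynomial size, that approximates all log-probabilities within $N^{-2}$. There are polynomially many net-valued sequences on $[1,N^2]$ with at most $K+1$ pieces. By Ville's inequality and a union bound, we may assume that the ratio is at most $N^c$ for all $t\le N^2$ and all sequences in the statement. Since
$$M\pi_{j,t}=\frac{\prod_{s\le t}\hat V_{j,s}(Y_{j,s})}{P_{Y_j^t}(Y_j^t)},$$
taking $t=\theta_j$ gives (19).

For (21), let $V^*=V_{j,\bar x_j(X_s)}$. Write $\tilde V_{j,s}=(1-\eta)V^*+\eta V'$, where $V'$ is a mixture of rows different from $V^*$. The variable $\zeta_s=\ln[V^*(Y_{j,s})/\tilde V_{j,s}(Y_{j,s})]$ satisfies $|\zeta_s|\le c\eta$. By convexity and (R2), its conditional mean is
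$$D(V_{j,X_s}\|\tilde V_{j,s})-d_j(X_s)\le-\eta/c.$$
Hence $\mathbb E[e^{\epsilon\zeta_s}|\mathcal F_{s-1}]\le1$ for a small constant $\epsilon>0$. By Ville's inequality, we may assume $\sum_{\theta_j<s\le\tau}\zeta_s\le\epsilon^{-1}\ln N$. Subtracting this from (20) gives (21). ∎

For $J\subseteq[K]$, assign to each slot $s\le\tau$ the set $\{j\in J:\theta_j<s\}$. Counting the input letters used with each set gives the *realized schedule* $\hat\sigma$. Its length is $\tau$.

**Lemma 6.** There is a random variable $U\ge0$ with $\mathbb EU^2\le c$ such that, on $\mathcal G$,
$$g(\hat\sigma)\ge NR\,\mathbf 1_{\rm m}+b\,\mathbf 1_{\rm c}-\sqrt N\,U.$$

*Proof.* For stopping times $\omega\le\omega'\le\tau$, put
$$\Xi(\omega,\omega')=\max_{j,x,y}\ \max_{\omega\le t\le\omega'}\Big|\sum_{\omega<s\le t}\mathbf 1\{X_s=x\}\big(\mathbf 1\{Y_{j,s}=y\}-V_j(y|x)\big)\Big|.$$
Doob's inequality gives
$$\mathbb E\,\Xi(\omega,\omega')^2\le c\,\mathbb E(\omega'-\omega). \tag{22}$$
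In (19), take $Q_s$ to be the output law induced by the realized load of the phase containing $s$. This choice is allowed because (19) holds for all sequences simultaneously. The left side is then at most $g_{j,\rm m}(\hat\sigma)+c\,\Xi(0,\tau)$.

The terms in (20) are bounded and have conditional means at most $d_j(X_s)$. Their sum is thus at most $g_{j,\rm c}(\hat\sigma)$ plus a stopped martingale with second moment at most $cN$. Together with (22), this proves the lemma. ∎

*Converse in Theorem 1.* Take $J=[K]$ and $\beta<0$. By Lemmas 1 and 6, on $\mathcal G$,
$$\tau\ge T_{[K]}(NR,b)-c\sqrt NU\ge N+\sqrt N\big(|\beta|/B_{\max}-cU\big).$$
Now $\mathbb E\tau\le N$ and $\mathbb P(\mathcal G^c)=O(1/N)$. Taking expectations and letting $N\to\infty$ gives $|\beta|\le c$. Hence, for a sufficiently negative constant $\beta$, no such codes exist once $N$ is large. ∎

The converse in Theorem 2 is the following statement.

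**Lemma 7.** If the nominal schedule satisfies (R1) and (R2), then $f(\beta)\le0$. Equivalently, $\beta\ge\Delta$.

*Proof.* We extract moves for the program (7) from the code.

*Step 1: first-order behavior.* Put $\Gamma=(\tau-N)/\sqrt N$. By (3) and Lemma 6,
$$\Gamma\ge-U',\qquad U'=c(U+|\beta|)+\sqrt N\,\mathbf 1_{\mathcal G^c}, \tag{23}$$
and $U'$ is bounded in $L^2$. Since $\mathbb E\Gamma\le0$, it follows that $\tau/N\to1$ in $L^1$.

By Lemma 6, the schedule $\hat\sigma/N$ is asymptotically feasible and optimal in probability. Representations by maximal chains of length at most $2$ form a compact set on which the gain is continuous. So the distance from $\hat\sigma/N$ to the set of optimal schedules tends to zero in probability.

Define the stopping times $\omega_0=0$, $\omega_r'=\tau$, and
$$\omega_k=\max_{j\in S_k}\theta_j\quad(k\ge1),\qquad \omega_k'=\max\Big\{\omega_k,\min_{j\in J\setminus S_k}\theta_j\Big\}\quad(k<r).$$
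They satisfy $\omega_k\le\omega_k'\le\omega_{k+1}$. The slots with set $S_k$ are exactly those in $(\omega_k,\omega_k']$. Let $\hat u_k$ be their load, and let $\mathcal H$ be the event that all $\hat u_k$ are nonzero. By (R1) and the $L^1$ convergence of $\tau/N$,
$$\mathbb P(\mathcal H)\to1,\qquad \frac{\Sigma_k(\hat u_k)}N\to\Sigma_k(u_k)\ \text{ in probability},\qquad \mathbb E(\omega_{k+1}-\omega_k')=o(N). \tag{24}$$

*Step 2: the moves.* Let $v_k=(\hat u_k-Nu_k)/\sqrt N$. For $k<r$, let $\sigma_k$ be the realized schedule on $(\omega_k',\omega_{k+1}]$, divided by $\sqrt N$, provided its sets lie strictly between $S_k$ and $S_{k+1}$. This proviso holds on $\mathcal H$. In all other cases let $\sigma_k$ be empty. Then $\mathsf a_k=(v_k,\sigma_k)$ is a move. Put
$$\hat Z_k=N^{-1/2}\sum_{\omega_k<s\le\omega'_k}\big(\phi_k(X_s,\mathbf Y_s)-m_k(X_s)\big),$$
and define $z_k$ by (8) with noise $\hat Z_k$. Then $z_k$ is $\mathcal F_{\omega_k}$-measurable and $\mathbb E\|\hat Z_k\|^2\le c$. On $\mathcal H$, the costs of the moves sum to $\Gamma$.

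Apply (19) with $Q_s=Q_{k,j}$ on $(\omega_k,\omega_k']$, and with the output laws of the realized loads on the remaining phases. Apply also (21). Under (R1) the nominal gain is exactly $R\mathbf 1_{\rm m}+E\mathbf 1_{\rm c}$; see Appendix B. So on $\mathcal G\cap\mathcal H$ these inequalities give
$$\Pi(z_{r+1})\le\epsilon_N:=\frac c{\sqrt N}\Big(\ln N+\sum_{k<r}\Xi(\omega_k',\omega_{k+1})\Big).$$
By (22) and (24), $\mathbb E\epsilon_N\to0$.

Let $\Theta_k=G_k(z_k+\hat Z_k)-F_k(z_k)$. By (7),
$$\mathrm{cost}(\mathsf a_k)+F_{k+1}(z_{k+1})\ge F_k(z_k)+\Theta_k.$$
Summing over $k$ gives
$$\Gamma\ge f(\beta)+\sum_k\Theta_k-\epsilon_N\qquad\text{on }\mathcal G\cap\mathcal H. \tag{25}$$
The Lipschitz property gives $|\Theta_k|\le(\|\hat Z_k\|+\mathbb E\|Z_k\|)/C$. Thus $\Theta_k$ is bounded in $L^2$, however large the moves are.

*Step 3: $\mathbb E\Theta_k\to0$.* We use the martingale central limit theorem [13, Ch. 3] in the following form. Suppose the increments of a vector martingale array are bounded by constants tending to zero, and their conditional covariances sum, in probability, to a constant limit $\Sigma$. Then the row sums converge in law to $\mathcal N(0,\Sigma)$.

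By (24), this applies to $\hat Z_k$; the rows may be truncated at $2N$ terms because $\mathbb P(\tau>2N)\to0$. It also applies after conditioning on any events in $\mathcal F_{\omega_k}$ whose probabilities stay away from zero. Such conditioning preserves both the martingale property and convergence in probability.

The functions $G_k(z+\cdot)-G_k(z)$ are $(1/C)$-Lipschitz and vanish at zero. Fix $\delta>0$. By the Arzelà–Ascoli theorem, there are finitely many $(1/C)$-Lipschitz functions $H_1,\dots,H_n$ such that each of these functions is within $\delta(1+\|\cdot\|^2)$ of some $H_i$. Partition the sample space into events $\mathcal B_i\in\mathcal F_{\omega_k}$ according to the $H_i$ assigned to $z_k$. Then
$$\mathbb E\big[\mathbf 1_{\mathcal B_i}\big(H_i(\hat Z_k)-\mathbb EH_i(Z_k)\big)\big]\to0.$$
Along subsequences with $\mathbb P(\mathcal B_i)\to0$, this follows from the $L^2$ bound. Along subsequences with $\mathbb P(\mathcal B_i)$ bounded away from zero, it follows from the conditional limit theorem and uniform integrability. Hence $\limsup|\mathbb E\Theta_k|\le c\delta$, and $\delta$ is arbitrary.

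*Step 4: conclusion.* Use (25) on $\mathcal G\cap\mathcal H$ and (23) on its complement. That complement has vanishing probability, and $U'$ and the $\Theta_k$ are bounded in $L^2$. Therefore
$$0\ge\liminf_N\mathbb E\Gamma\ge f(\beta).\qquad∎$$

The converse in [3] bounds the expected decoding time of each receiver separately. Lemma 5 instead constrains all receivers along the same realized input sequence. This retains their competition for the input and their joint fluctuations, which determine $E^*(R)$ and $\Delta$ respectively.

## Appendix A: Proof of Lemma 1

Let $\delta_{\rm m}$ and $\delta_{\rm c}$ be the largest deficits among the message and confirmation coordinates. Add $\delta_{\rm m}p^\circ/C$ to the phase with set $\emptyset$ and $\delta_{\rm c}p^\circ/C$ to the phase with set $J$, creating these phases if necessary. By superadditivity and $d_j(p^\circ)\ge I_j(p^\circ)\ge C$, the new schedule is feasible. The added length is at most the penalty in (3).

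For (4), let $\delta>0$ and take a schedule feasible for $(a,b+\delta)$. Its last set is $J$, and some receiver confirms only in the last phase. That phase therefore has length at least $\delta/B_{\max}$. Shorten it proportionally by $\delta/B_{\max}$. No message coordinate changes, and each confirmation coordinate falls by at most $\delta$. ∎

## Appendix B: Proof of Lemma 2

We first show that (R1) makes every nominal constraint tight. Let $j\in S_{k+1}\setminus S_k$. If its message constraint has slack, transfer a small fraction of $u_k$ to the set $S_k\cup\{j\}$. If its confirmation constraint has slack, transfer a small fraction of $u_{k+1}$ to the set $S_{k+1}\setminus\{j\}$. By homogeneity and superadditivity, the new schedule is optimal. It has a different phase length, contrary to (R1).

Now fix one move $(v_k,\sigma_k)$ for each stage. For small $\epsilon>0$, the loads $u_k+\epsilon v_k$, interleaved with the schedules $\epsilon\sigma_k$, form a schedule of length $1+\epsilon\sum_k\mathrm{cost}(\mathsf a_k)$. By (2) and tightness, its gain is
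$$R\mathbf 1_{\rm m}+E\mathbf 1_{\rm c}+\epsilon\sum_k\mathrm{gain}(\mathsf a_k)+O(\epsilon^2).$$
Apply (3), subtract one, divide by $\epsilon$, and let $\epsilon\to0$. This gives
$$\sum_k\mathrm{cost}(\mathsf a_k)+\Pi\Big(\sum_k\mathrm{gain}(\mathsf a_k)\Big)\ge0.$$

Zero moves are allowed. Hence the noiseless version of (7) has value zero at $z=0$ at every stage, and it is finite everywhere because $\Pi$ is Lipschitz. Adding the noise changes each value by at most $\sum_k\mathbb E\|Z_k\|/C$. So $F_k$ and $G_k$ are finite. Infima and expectations preserve the Lipschitz constant $1/C$.

Finally, adding $-(\delta/B_{\max})p_r$ to the last move lowers its cost by $\delta/B_{\max}$. It lowers each confirmation coordinate by at most $\delta$ and changes no message coordinate. Therefore
$$f(\beta+\delta)\le f(\beta)-\delta/B_{\max},\qquad\delta>0.$$
The continuous function $f$ is thus strictly decreasing and unbounded in both directions, so it has exactly one zero. ∎
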